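# Filtering by Regression: How Many Targets Does a Discriminative Filter Need?

Claude

*Autonomous unpublished manuscript*

> Frustra fit per plura quod potest fieri per pauciora.
>
> William of Ockham, *Summa Logicae*

*"It is pointless to do with more what can be done with fewer."*

## Abstract

The discriminative Kalman filter sees each observation only through the conditional mean and covariance of the state. We determine what other regressions can achieve when the observation model is arbitrary. The state is a known, stable, stationary autoregression in $\mathbb R^d$, possibly nonlinear, with nondegenerate Gaussian noise.

We show that $O(\log^{2d}(1/\varepsilon))$ regressions and a matrix recursion reproduce the one-step prediction and the normalizing constant of the Bayes filter to expected accuracy $\varepsilon$, uniformly in time and over all observation models. We characterize the least possible number of regressions, up to logarithmic factors in $\varepsilon$ and an additive constant. To the same precision, no continuous summary of $p(z_t|x_t)$ does better in the worst case.

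For invertible linear dynamics we find the exact asymptotics of this number. We also show that conditional moments up to order $K$ give worst-case error $\varrho^K$, up to powers of $K$, for an explicit $\varrho$. All constants depend on the dynamics, including $d$.

## 1 Introduction

Burkhart's thesis [Bur18; see also Bur+16] asks how to filter with a model for $p(z_t|x_t)$ in place of the likelihood. Its answer is the discriminative Kalman filter (DKF). One regresses the state on a single observation, treats the result as Gaussian, and updates in closed form. The thesis proves consistency at each fixed time, in a limit where the Bernstein–von Mises theorem applies.

Section 2.11 of the thesis names two restrictions: the dynamics must be linear, and the posterior must be close to Gaussian. It closes by asking for general-purpose filters that remain easy to learn and to run.

We construct such a filter and prove that it needs essentially the fewest possible regressions. It keeps the architecture of the DKF. Fixed functions $\psi_i(Z_t)$, which we call *targets*, are regressed on $X_t$, and the fitted values drive a recursion that uses only matrix algebra. For known stable autoregressions with Gaussian noise, we prove the following.

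1. *One number decides how good a set of targets is.* It measures how well they approximate the law of a state given its two neighbors. It equals the best worst-case filtering error, up to logarithms and powers of the number of targets.
2. *Regression is an optimal way to summarize $p(z_t|x_t)$.* In the worst case over observation models, no continuous nonlinear summary needs appreciably fewer numbers.
3. *Moments are not the best targets.* For a scalar linear state with autocorrelation $0.99$, they need asymptotically ten times as many regressions as the optimal targets, which we identify.

The observations may be discrete or high-dimensional. They need not identify the state or have a density.

### 1.1 Related Work

Dividing a learned posterior by the prior goes back to hybrid speech recognition [BM94]. Kernel Bayes' rule [FSG13] and the kernel Monte Carlo filter [Kan+16] represent conditional laws by expectations of features. They are consistent over a fixed number of steps under function-space assumptions. Our recursion has the form of an observable operator model [Jae00].

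Zhao and Sarmavuori [ZS23] propagate moments with a known likelihood and prove convergence at each step. Cantelobre et al. [Can+24] give closed-form filters whose cost depends on the smoothness of the model. Time-uniform bounds are available for recurrent networks [BB22] and for perturbed Feynman–Kac models [DG26] under stability or regularity conditions. We know of no earlier rate for regression-based filtering that is uniform over all observation models, and no earlier lower bound on the number of regressions.

Several of our tools are borrowed:

- The use of the Borsuk–Ulam theorem against continuous encodings comes from [DHM89].
- Duplicating the hidden chain is a standard device in filter stability [KV08; Dou+09]. We combine it with the swapping idea of [She05].
- The optimal targets in the linear case are the familiar eigenfunctions of a Gaussian kernel [RW06, Section 4.3].

## 2 Filter Derivation

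We write $\|\cdot\|$ for the $L_1$ norm, $\|\cdot\|_\infty$ for the supremum norm, $|\cdot|$ for the Euclidean norm, and $\eta_d(\cdot\,;m,\Sigma)$ for the Gaussian density. The positive constants $C,c,b$ may change from line to line. **They depend only on the dynamics.**

### 2.1 Model

We make two assumptions throughout.

**A1.** The states satisfy $Z_t=F(Z_{t-1})+\xi_t$, with independent innovations $\xi_t\sim\mathcal N(0,\Gamma)$ and $\Gamma$ positive definite. The map $F$ is Borel, and $\|F(z)\|_*\le\theta\|z\|_*+B$ for some norm $\|\cdot\|_*$, some $\theta<1$ and some $B$. The chain is stationary, with marginal density $p$.

**A2.** Given the states, the observations are independent, and $X_t$ is drawn from a fixed Markov kernel applied to $Z_t$. This kernel, the *observation model*, takes values in any standard Borel space.

A1 covers the dynamics of the DKF. It also covers the nonlinear example in [Bur18, Section 2.12] when its matrix is stable.

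Let $P(y,z)=\eta_d(z;F(y),\Gamma)$. Let $\mu$ be the law of $X_t$, and let $u_x$ be the law of $Z_t$ given $X_t=x$. Write $\pi_t$ for the density of $Z_{t+1}$ given $X_{1:t}$, so that $\pi_0=p$. The Bayes filter in discriminative form is

$$
\rho_t(z)=\int P(y,z)\,\frac{\pi_{t-1}(y)}{p(y)}\,u_{X_t}(dy),\qquad \pi_t=\frac{\rho_t}{\|\rho_t\|}.\tag{1}
$$

Here $\rho_t$ is the density of $(X_t,Z_{t+1})$ given the past, with respect to $\mu\otimes dz$.

We define the *error* of a filter with outputs $\hat\rho_t$ as

$$
\sup_{t\ge1}\ \mathbb E\min\Big\{1,\frac{\|\hat\rho_t-\rho_t\|}{\|\rho_t\|}\Big\}.\tag{2}
$$

This controls the relative error of the normalizing constant. It also controls the prediction: if the error is $\varepsilon$, the normalized positive part of $\hat\rho_t$ is within $2\varepsilon$ of $\pi_t$ in expected $L_1$ distance.

### 2.2 Learning

Choose targets $\psi_1,\dots,\psi_N\in L_1(p)$ and dual functions $\chi_1,\dots,\chi_N$ with

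$$
|\chi_i|\le1,\qquad \int\psi_i\chi_j\,p=\mathbb 1_{\{i=j\}}.
$$

Put $\Phi=\operatorname{span}\{\psi_i\}$ and $\Lambda=\sum_i\|p\psi_i\|\ge N$.

Auerbach's lemma says that every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Together with the Hahn–Banach theorem, it shows that every $N$-dimensional $\Phi$ has such a system with $\Lambda=N$.

The functions to be learned are

$$
f_i(x)=\mathbb E(\psi_i(Z_t)\mid X_t=x).
$$

Let $\hat f_i$ be fixed estimates obtained by any method, with errors $\sigma_i=\mathbb E|\hat f_i(X_t)-f_i(X_t)|$. Define

$$
g_x=\sum_if_i(x)\chi_i,\qquad \hat g_x=\sum_i\hat f_i(x)\chi_i .
$$

The signed density $pg_x$ gives each target the same expectation as $u_x$ does.

### 2.3 Inference

In eq. (1) we replace $u_x/p$ by $\hat g_x$. We also replace $P$ by the finite-rank kernel $\tilde P(y,z)=v(y)^\top q(z)$ of Lemma 7. Precompute

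$$
\alpha_0=\int p\,v^\top,\qquad M_i=\int\chi_i\,q\,v^\top .
$$

The filter is

$$
\boxed{\ \alpha_t=\alpha_{t-1}\sum_{i=1}^N\hat f_i(x_t)\,M_i,\qquad \hat\rho_t(z)=\frac{\alpha_t\,q(z)}{\int\alpha_{t-1}\,q}\ }\tag{3}
$$

with output zero if the denominator vanishes.

Because the weights are signed, we restart the recursion. A new copy starts from $\alpha_0$ every $L$ steps and is discarded after $2L$ steps. The output is read from the oldest running copy. It therefore uses the last $n$ observations, where $\min(t,L)\le n\le2L$.

## 3 Approximation Accuracy

Let $W=(Z_{t-1},Z_{t+1})$, and let $T(z,w)$ be the joint density of $(Z_t,W)$. For bounded $\varphi$, write $T\varphi(w)=\int\varphi(z)T(z,w)\,dz$. Define

$$
\delta(\Phi)=\inf_{h_1,\dots,h_N\in L_1}\Big\|T(z,w)-\sum_{i=1}^Np(z)\psi_i(z)h_i(w)\Big\|.
$$

Let $m(\delta)$ be the least number of integrable products $a(z)h(w)$ whose sum is within $\delta$ of $T$ in $L_1$. Neither $\delta(\Phi)$ nor $m(\delta)$ involves the observation model.

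For the lower bounds we allow more than regression. A *summary* is a measurable map $\Psi$ from probability measures on $\mathbb R^d$ to $\mathbb R^N$. We require it to be continuous on each finite-dimensional linear family of densities $p(1+\varphi)$ with $\varphi$ bounded. Regression, $u\mapsto(\int\psi_i\,du)_i$, is a summary (set it to zero where an integral diverges). So is any parametric fit that depends continuously on $u$ in total variation.

Let $R(\Psi)$ be the supremum, over observation models, of the least error of a filter that sees only $\Psi(u_{X_1}),\Psi(u_{X_2}),\dots$. The filter may know the observation model. Write $R(\Phi)$ for the regression summary. Let $N(\varepsilon)$ be the least dimension of a summary with $R(\Psi)\le\varepsilon$.

**Theorem 1.** *Assume A1–A2.*

**C1.** *Let $\delta\in(0,1]$ satisfy $\delta\ge\delta(\Phi)$, and put $\ell=\log(e/\delta)$. There are $L\le C\ell$ and a kernel $\tilde P$ of rank at most $C(\ell\log(\Lambda+1))^d$ with the following property. For every observation model and all estimates with $\ell\sum_i\sigma_i\le1$, the filter (3) has error at most*

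$$
C(\Lambda\ell)^b\,\delta+C\ell\sum_{i=1}^N\|T\chi_i\|\,\sigma_i.\tag{4}
$$

*The weights satisfy $\|T\chi_i\|\le1$.*

**C2.** *Conversely, if $\Phi$ contains the constants and $R=R(\Phi)$, then*

$$
\delta(\Phi)\le CN\,R\log^{2d}(e/R),
$$

*where the right side is read as zero if $R=0$.*

**C3.** *For all sufficiently small $\varepsilon$,*

$$
m\big(\varepsilon\log^b\tfrac1\varepsilon\big)-1\ \le\ N(\varepsilon)\ \le\ m\big(\varepsilon/\log^b\tfrac1\varepsilon\big)\ \le\ C\log^{2d}\tfrac1\varepsilon .
$$

*The upper bound is attained by regression and the filter (3).*

Now take the dynamics of the DKF, $F(z)=Az$, with stationary covariance $S$ and with $A$ invertible. The covariance of a state given its two neighbors is $(\Gamma^{-1}+A^\top\Gamma^{-1}A)^{-1}$. Let $\gamma_1,\dots,\gamma_d\in(0,1)$ be its eigenvalues relative to $S$, and set

$$
\kappa_i=\operatorname{artanh}\sqrt{\gamma_i},\qquad \varrho=\max_i\sqrt{\frac{1-\gamma_i}{1+\gamma_i}} .
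$$

Choose coordinates in which $S=I$ and this conditional covariance is diagonal. Let $H_j$ be the Hermite polynomials for the weight $e^{-x^2}$.

**Theorem 2.** *Assume A1–A2 with $F(z)=Az$ and $A$ invertible.*

**D1.** *As $\varepsilon\to0$,*

$$
N(\varepsilon)\sim\frac{\log^d(1/\varepsilon)}{d!\,\kappa_1\cdots\kappa_d}.\tag{5}
$$

**D2.** *The filter (3) attains eq. (5) by regressing the targets*

$$
\bar\psi_k(z)\propto\prod_{i=1}^dH_{k_i}(\gamma_i^{-1/4}z_i)\,e^{-(\gamma_i^{-1/2}-1)z_i^2/2},\qquad \kappa\cdot k\le(1+o(1))\log\tfrac1\varepsilon .
$$

*They can be scaled so that $\sum_k\bar\psi_k^2\le1$ everywhere and a root mean square error of $\varepsilon/\log^b(1/\varepsilon)$ in each regression function is tolerated.*

**D3.** *Eq. (5) also holds if the error (2) is replaced by the error of a point estimate, $\sup_t\mathbb E\,|\hat z_t-\mathbb E(Z_t|X_{1:t})|$.*

**D4.** *If $\Phi_K$ is the space of polynomials of degree at most $K\ge1$, then*

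$$
cK^{-b}\varrho^K\le R(\Phi_K)\le CK^b\varrho^K .
$$

*Remark 3.* The upper bounds use one recursion for all observation models, whereas the lower bounds hold even for filters designed for the model at hand. In both, the summary is chosen before the observation model. A particular model may need far fewer numbers.

*Remark 4.* We measure the prediction because finitely many regressions cannot determine the posterior of $Z_t$ itself in total variation. By Lyapunov's convexity theorem, there is always a binary observation whose two posteriors are mutually singular and have the same regression values.

## 4 Proof of Theorem 1

The lemmas used here are stated and proved after the main argument.

*Proof of C1.* Let $p_n$ be the density of $Z_{0:n+1}$. Define

$$
\Pi h=\sum_ip\psi_i\int\chi_ih .
$$

This is a projection of $L_1(\mathbb R^d)$ onto $p\Phi$, with norm at most $\Lambda$. Let $\Pi_s$ denote its action on the variable $z_s$, and put $\bar p_n=\Pi_1\cdots\Pi_np_n$.

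Take $L=\lceil C\ell\rceil$ large enough that the bound in Lemma 9, with $n=L-1$, is at most $\delta$. Take $\tilde P$ from Lemma 7 with $\tau=\delta/(2L(\Lambda+1)^{2L})$. Its rank is as claimed.

We may assume that the first term of eq. (4) is less than one. Lemma 8 then gives

$$
\|\bar p_n-p_n\|\le D:=C(\Lambda\ell)^b\delta\qquad(n\le2L).
$$

*Step 1: removing the observation model.* Label the times in the current window $1,\dots,n$. For an integrable function $G$ of $z_{0:n+1}$, let

$$
\mathcal RG(x_{1:n},z_{n+1})=\int G(z_{0:n+1})\,dz_0\prod_{s=1}^n\frac{u_{x_s}(dz_s)}{p(z_s)}.
$$

Since $\int u_x\,\mu(dx)$ has density $p$, each substitution of $x_s$ for $z_s$ is a contraction from $L_1(dz)$ to $L_1(\mu)$.

The function $r_n=\mathcal Rp_n$ is the density of $(X_{1:n},Z_{n+1})$ with respect to $\mu^{\otimes n}\otimes dz$. By the definition of $f_i$,

$$
\mathcal R\bar p_n=\int p_n\prod_{s=1}^ng_{x_s}(z_s)\,dz_{0:n}.\tag{6}
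$$

So eq. (6) is within $D$ of $r_n$ in $L_1(\mu^{\otimes n}\otimes dz)$, whatever the observation model.

*Step 2: regression errors.* Put $\sigma=\sum_i\sigma_i$. Replace $g$ by $\hat g=g+(\hat g-g)$ in eq. (6) and expand. There is one new term for each nonempty set $J$ of times that carry $\hat g-g$.

Because $\int\chi_i\Pi h=\int\chi_ih$, that term can be computed from $\bar p_n$. One integrates against $\hat g-g$ at the times in $J$ and applies the contractions of Step 1 at the other times. Integration against $\hat g-g$ has norm at most $\sigma$ from $L_1(dz)$ to $L_1(\mu)$.

At one time $s\in J$ we use a finer estimate. By the Markov property,

$$
\Big\|\int\chi_i(z_s)\,\bar p_n\,dz_s\Big\|\le\Big\|\int\chi_i(z_s)\,p_n\,dz_s\Big\|+D=\|T\chi_i\|+D .
$$

The term for $J$ therefore has norm at most $\sigma^{|J|-1}\sum_i\sigma_i(\|T\chi_i\|+D)$. Since $n\sigma\le C$, the sum over $J$ is at most

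$$
n(1+\sigma)^n\sum_i\sigma_i(\|T\chi_i\|+D)\le C\ell\sum_i\|T\chi_i\|\sigma_i+CD .
$$

*Step 3: finite rank.* We have $\mathbb E\|\hat g_{X_t}\|_\infty\le\Lambda+1$. By Lemma 7, replacing $P$ by $\tilde P$ costs at most

$$
2(n+1)\tau(1+\tau)^n(\Lambda+1)^n\le C\delta .
$$

After the three replacements we have exactly $\hat r_n=\alpha_nq$. Hence, for $0\le n\le2L$, the distance from $\hat r_n$ to $r_n$ in $L_1(\mu^{\otimes n}\otimes dz)$ is bounded by eq. (4).

*Step 4: normalization.* From here on, norms are in $z$ only. Let $e_n=\|\hat r_n-r_n\|/\|r_n\|$. The density of $X_{1:n}$ with respect to $\mu^{\otimes n}$ is $\|r_n\|$, so $\mathbb Ee_n$ is bounded by eq. (4).

The exact filter started at the beginning of the window outputs $\rho'_t=r_n/\|r_{n-1}\|$, while eq. (3) outputs $\hat r_n/\int\hat r_{n-1}$. If $e_{n-1}\le1/2$, then

$$
\|\hat\rho_t-\rho'_t\|\le2(e_n+e_{n-1})\|\rho'_t\| .
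$$

Put $e'=\|\rho'_t-\rho_t\|/\|\rho_t\|$. The minimum in eq. (2) is at most $e'+4(e_n+e_{n-1})$. Indeed, this follows from the last display if $e'\le1$ and $e_{n-1}\le1/2$, and it is trivial otherwise.

It remains to bound $\mathbb Ee'$. Let $\pi'_{t-1}$ be the exact prediction of $Z_t$ from the window. Given the past, $X_t$ has density $\|\rho_t\|$ with respect to $\mu$. So eq. (1) gives

$$
\mathbb Ee'\le\mathbb E\|\pi'_{t-1}-\pi_{t-1}\| .
$$

This is zero if $n=t$. Otherwise $n\ge L$, and it is at most $\delta$ by Lemma 9. ∎

*Proof of C2.* Choose the system of Section 2.2 with $\Lambda=N$, and put $\Delta=I-\Pi$, acting on $z$.

Suppose $|\varphi|\le1$ and $\varphi$ is orthogonal to $p\Phi$. The densities $p(1\pm\varphi/2)$ then have the same regression values, so $\|T\varphi\|\le16R$ by Lemma 10.

For an arbitrary $|\varphi|\le1$, the function $\Delta^*\varphi=\varphi-\sum_i\chi_i\int p\psi_i\varphi$ is orthogonal to $p\Phi$ and bounded by $1+N$. Thus the kernel $\Delta T$, as an operator from $L_\infty$ to $L_1$, has norm at most $16(1+N)R$. If $R=0$ we are done.

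Otherwise let $T'$ be a sum of $m=m(16R)$ products within $16R$ of $T$. Then $\Delta T'$ has operator norm at most $32(1+N)R$. Expand it in an Auerbach basis of the span of the $w$-factors. Each of the at most $m$ coefficients is a function of $z$ whose $L_1$ norm is at most that operator norm. Therefore

$$
\delta(\Phi)\le\|\Delta T\|\le\|\Delta T'\|+16(1+N)R\le16(2m+1)(1+N)R .
$$

Lemma 7 bounds $m$. ∎

*Proof of C3.* Put $\delta=\varepsilon/\log^b(1/\varepsilon)$. Take an approximation of $T$ with $m(\delta)$ terms, and let $p\Phi$ be the span of its $z$-factors. By Lemma 7, $m(\delta)\le C\log^{2d}(1/\varepsilon)$ for small $\varepsilon$. If $b$ is large, C1 with $\Lambda=m(\delta)$ and exact regressions gives error at most $\varepsilon$.

For the lower bound put $\delta=17\varepsilon$ and $\delta'=3m(\delta)^3\delta\le\varepsilon\log^b(1/\varepsilon)$. Suppose $N\le m(\delta')-2$. Lemma 11 gives a space of dimension $N+2$ on which $\|T\varphi\|\ge\delta\|\varphi\|_\infty$. By Lemma 10, every summary of dimension $N$ has $R(\Psi)\ge\delta/16>\varepsilon$. ∎

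### 4.1 Lemmas for the Upper Bound

**Lemma 6** (rare events). *Let $J$ be a finite set of times.*

*(a) $\mathbb E\exp(c\sum_{s\in J}|Z_s|^2)\le C^{|J|}$.*

*(b) Suppose $0\le e\le1$ and $\mathbb Ee(W)\le\delta$, and suppose the times in $J$ differ by at least three. With $W_s=(Z_{s-1},Z_{s+1})$,*

$$
\mathbb E\prod_{s\in J}e(W_s)\le(C\delta^c)^{|J|}.
$$

*Proof.* (a) Extend the chain to negative times and put $Y_s=B+\|\xi_s\|_*$. By A1, $\|Z_s\|_*\le\sum_{j\ge0}\theta^jY_{s-j}$. Jensen's inequality gives

$$
\sum_{s\in J}\|Z_s\|_*^2\le(1-\theta)^{-2}\sum_j\omega_jY_j^2,
$$

where $\omega_j=(1-\theta)\sum_{s\in J,\,s\ge j}\theta^{s-j}$. These weights lie in $[0,1]$ and sum to $|J|$. The $Y_j$ are independent, and $\mathbb Ee^{c\omega_jY_j^2}\le(\mathbb Ee^{cY_j^2})^{\omega_j}\le C^{\omega_j}$ for small $c$.

(b) Let $p_W$ be the density of $W$. It equals

$$
p_W(y,y')=\mathbb E\,\eta_d(y;F(Z_0),\Gamma)\cdot\mathbb E\,\eta_d\big(y';F(F(y)+\xi_1),\Gamma\big).
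$$

Restricting $Z_0$ and $\xi_1$ to fixed balls shows that $p_W(w)\ge e^{-C(1+|w|^2)}$.

The joint density of $(W_s)_{s\in J}$ is at most $C^{|J|}$, because it involves $2|J|$ distinct times and all transition densities are uniformly bounded. Since $e\le(ep_W)^cp_W^{-c}$, Hölder's inequality gives

$$
\mathbb E\prod_Je(W_s)\le\Big(\mathbb E\prod_J(ep_W)(W_s)\Big)^c\Big(\mathbb E\prod_Jp_W(W_s)^{-c/(1-c)}\Big)^{1-c}.
$$

The first expectation is at most $(C\int ep_W)^{|J|}\le(C\delta)^{|J|}$. For small $c$, the second is at most $C^{|J|}$ by (a). ∎

**Lemma 7** (finite rank). *For $0<\tau\le1/2$ there is a kernel $\tilde P(y,z)=v(y)^\top q(z)$ of rank at most $C\log^d(1/\tau)$, with $v$ bounded and $q$ integrable, such that replacing every $P$ by $\tilde P$ changes $p_n$ by at most $2(n+1)\tau(1+\tau)^n$ in $L_1$. In particular, $m(\delta)\le C\log^{2d}(e/\delta)$ for $\delta\le1$.*

*Proof.* Use coordinates with $\Gamma=I$. By Lemma 6(a), there is a ball of radius $C\sqrt{\log(1/\tau)}$ that has probability at least $1-\tau$. On this ball $|F(y)|^2\le C\log(1/\tau)$.

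In terms of the probabilists' Hermite polynomials,

$$
P(y,z)=\eta_d(z;0,I)\sum_{k\in\mathbb N^d}\frac{F(y)^k\,\mathit{He}_k(z)}{k!}.
$$

By orthogonality and the Cauchy–Schwarz inequality, the terms of degree above $j_0$ have total $L_1(dz)$ norm at most $(\sum_{j>j_0}|F(y)|^{2j}/j!)^{1/2}$. For $j_0=\lceil C\log(1/\tau)\rceil$, this is at most $\tau$ on the ball.

Let $\tilde P$ be the truncated sum for $y$ in the ball, and zero elsewhere. Then

$$
\int p(y)\|P(y,\cdot)-\tilde P(y,\cdot)\|\,dy\le2\tau,\qquad \sup_y\|\tilde P(y,\cdot)\|\le1+\tau .
$$

Replacing the $n+1$ transitions one at a time, from the last to the first, proves the first claim.

For the second claim take $n=1$ and $\tau=\delta/6$. The function $p(y)\tilde P(y,z)\tilde P(z,y')$ depends on $z$ only through the products $q_j(z)v_k(z)$. ∎

Projecting $n$ variables could multiply errors by $\Lambda^n$, which would destroy the rate. The next lemma shows that the loss is only polynomial.

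**Lemma 8** (projecting a path). *If $\delta(\Phi)\le\delta\le1$ and $n\ge1$, then*

$$
\min\{1,\|\bar p_n-p_n\|\}\le(C\Lambda n)^b\delta .
$$

*Proof.* Put $\Delta=I-\Pi$ and $\Delta_J=\prod_{s\in J}(I-\Pi_s)$. Then

$$
\bar p_n-p_n=\sum_{\emptyset\ne J\subset\{1,\dots,n\}}(-1)^{|J|}\Delta_Jp_n .
$$

Let $p(\cdot|w)$ be the density of a state given its neighbors, and set $e(w)=\|\Delta p(\cdot|w)\|/(1+\Lambda)$. Then $0\le e\le1$. Also $\mathbb Ee(W)=\|\Delta T\|/(1+\Lambda)\le\delta$, because $\Delta$ annihilates $p\Phi$.

Suppose $J'\subset J$ contains no two adjacent times. Given all other states, the states at times in $J'$ are independent, with densities $p(\cdot|W_s)$. Apply $\Delta_{J'}$ first, and bound each remaining factor by its norm. This gives

$$
\|\Delta_Jp_n\|\le(1+\Lambda)^{|J|}\,\mathbb E\prod_{s\in J'}e(W_s).
$$

We use two choices of $J'$. If it is a single time, the expectation is at most $\delta$. If it is the largest residue class of $J$ modulo three, Lemma 6(b) bounds the expectation by $C^{|J|}\delta^{c|J|/3}$.

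Fix an integer $b\ge3/c$ and put $\beta=2C\Lambda n\ge2$. There are at most $n^j$ sets of size $j$, and together they contribute at most

$$
\min\{\beta^j\delta,\ (\beta\delta^{1/b})^j\}.
$$

If $\beta\delta^{1/b}>1/2$, then $(2\beta)^b\delta>1$ and there is nothing to prove. Otherwise use the first bound for $j<b$ and the second for $j\ge b$. The total is at most $3\beta^b\delta$. ∎

**Lemma 9** (forgetting). *For every observation model and $0\le n\le t$, the laws of $Z_{t+1}$ given $X_{1:t}$ and given $X_{t-n+1:t}$ are within $Ce^{-cn}$ in expected $L_1$ distance.*

*Proof.* Shift time so that the shorter record is $X=X_{1:n}$. Given $(Z_0,X)$, earlier observations are independent of $Z_{n+1}$. By convexity, it suffices to compare the laws of $Z_{n+1}$ given $(Z_0,X)$ and given $X$.

Draw a second path $Z'_{0:n+1}$ from the posterior given $X$, conditionally independently of $Z$. The expected distance we need is the $L_1$ distance between the laws of

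$$
(X,Z_0,Z_{n+1})\quad\text{and}\quad(X,Z_0,Z'_{n+1}).\tag{7}
$$

Take independent fair signs $\beta_0,\dots,\beta_{n+1}$. Let $(U_s,V_s)$ be $(Z_s,Z'_s)$ if $\beta_s=1$, and $(Z'_s,Z_s)$ otherwise.

The posterior of each path is proportional to $\prod_sP(z_{s-1},z_s)$ times a product measure over times. For the pair of paths, the product measure is unchanged by a swap at any one time. So, given $(X,U,V)$, the signs have probability proportional to $\prod_sw_s(\beta_{s-1}\beta_s)$, where

$$
w_s(1)=P(U_{s-1},U_s)P(V_{s-1},V_s),\qquad w_s(-1)=P(U_{s-1},V_s)P(V_{s-1},U_s).
$$

Thus $\beta_0$ and the products $\beta_{s-1}\beta_s$ are conditionally independent. The two triples in eq. (7) differ by reversing $\beta_{n+1}$. Their distance is therefore at most

$$
2\,\mathbb E\big|\mathbb E(\beta_0\beta_{n+1}\mid X,U,V)\big|=2\,\mathbb E\prod_{s=1}^{n+1}\frac{|w_s(1)-w_s(-1)|}{w_s(1)+w_s(-1)}.
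$$

Each of $Z$ and $Z'$ is marginally the stationary chain. By Lemma 6(a), there is a fixed ball such that, with probability at least $1-Ce^{-n}$, each path is outside it at most $(n+1)/8$ times. On that event, at least half of the factors involve only points of the ball. Since $F$ is bounded on the ball, each such factor is at most a constant below one. ∎

### 4.2 Lemmas for the Lower Bound

**Lemma 10** (a hidden bit). *Let $\Psi$ be a summary of dimension $N$.*

*(a) If $|\varphi|\le1/2$, $\int\varphi p=0$ and $\Psi(p(1+\varphi))=\Psi(p(1-\varphi))$, then $R(\Psi)\ge\|T\varphi\|/8$.*

*(b) Every $(N+2)$-dimensional space of bounded functions contains such a $\varphi$ with $\|\varphi\|_\infty=1/2$.*

*Proof.* (a) Consider the following observation model. With probability $1/2$ it reports $Z_t$ exactly. Otherwise it reports a sign, with probabilities $(1\pm\varphi(Z_t))/2$. The two signs have posteriors $p(1\pm\varphi)$, so the filter cannot distinguish them.

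Suppose that $Z_{t-1}=y$ was reported. If $X_t=\pm$, the correct output is

$$
\rho^\pm=\int P(y,z)(1\pm\varphi(z))P(z,\cdot)\,dz .
$$

That sign has conditional probability $\|\rho^\pm\|/4$. We have $\|\rho^\pm\|\ge1/2$ and $\|\rho^+-\rho^-\|\le1$. The filter gives the same output $\hat\rho$ for both signs, so its conditional expected loss is at least

$$
\frac14\sum_\pm\min\{\|\rho^\pm\|,\|\hat\rho-\rho^\pm\|\}\ge\frac18\|\rho^+-\rho^-\| .
$$

The average of $\|\rho^+-\rho^-\|$ over $y$ is $2\|T\varphi\|$, and $Z_{t-1}$ is reported with probability $1/2$.

(b) Choose an $(N+1)$-dimensional subspace on which $\int\varphi p=0$. The map $\varphi\mapsto\Psi(p(1+\varphi))$ is continuous from its sphere of radius $1/2$ into $\mathbb R^N$. By the Borsuk–Ulam theorem, it identifies two antipodal points. ∎

**Lemma 11** (a large subspace). *Let $0<\delta<1$, $m=m(\delta)$ and $n<m(3m^3\delta)$. Then $\|T\varphi\|\ge\delta\|\varphi\|_\infty$ on some $(n+1)$-dimensional space of bounded functions.*

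*Proof.* Let $T'$ be a sum of $m$ products within $\delta$ of $T$. By minimality, its $z$-factors are linearly independent, and so are its $w$-factors. Using Auerbach bases of the two spans, write

$$
T'(z,w)=\sum_{i,j=1}^mG_{ij}\,a_i(z)h_j(w).
$$

Let $a_i^*$ be functions bounded by one and dual to the $a_i$. Let $s$ be the $(n+1)$st largest singular value of $G$.

Truncating $G$ to rank $n$ gives an approximation of $T$ with error at most $\delta+m^2s$. By hypothesis this exceeds $3m^3\delta$, so $s\ge2m\delta$.

For $y$ in the span of the first $n+1$ left singular vectors, put $\varphi=\sum_iy_ia_i^*$. Then $\|\varphi\|_\infty\le\sqrt m\,|y|$, and

$$
\|T'\varphi\|\ge\max_j|(G^\top y)_j|\ge s|y|/\sqrt m\ge2\delta\|\varphi\|_\infty .
$$

Finally, $\|(T-T')\varphi\|\le\delta\|\varphi\|_\infty$. ∎

## 5 Proof of Theorem 2

The law of $Z_t$ given its neighbors depends on them only through its conditional mean. We may therefore replace $W$ by that mean, standardized. This leaves $\|T\varphi\|$ unchanged, and any approximation of the new $T$ gives an equally accurate approximation of the old one. Now $T$ is a product of $d$ standard bivariate normal densities, with correlations $\sqrt{1-\gamma_i}$.

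Let $h_j$ be the orthonormal Hermite functions. We use the classical facts $|h_j|\le1$ and $\int x^2h_j^2=j+\frac12$, together with Mehler's formula:

$$
\sum_{j\ge0}s^jh_j(x)h_j(y)=\frac1{\sqrt{\pi(1-s^2)}}\exp\Big(-\frac{1-s}{1+s}\frac{(x+y)^2}4-\frac{1+s}{1-s}\frac{(x-y)^2}4\Big).\tag{8}
$$

We also use the following comparison.

(∗) *For polynomials of degree at most $j$ times a fixed Gaussian, the $L_1$, $L_2$ and supremum norms agree up to a factor $C(1+j)^b$.*

To see this, expand in suitably scaled Hermite functions. The two classical facts and the Cauchy–Schwarz inequality bound the supremum and $L_1$ norms by the $L_2$ norm. The inequality $\|h\|_2^2\le\|h\|\,\|h\|_\infty$ gives the reverse bounds.

*Proof of D1 and D2.* Put $\phi_k(z)=\prod_i\gamma_i^{-1/8}h_{k_i}(\gamma_i^{-1/4}z_i)$. These functions are orthonormal. Taking $s=e^{-\kappa_i}$, and then $s=e^{-2\kappa_i}$, in eq. (8) gives

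$$
T(z,w)=C_0\sum_ke^{-\kappa\cdot k}\phi_k(z)\phi_k(w),\qquad \sum_ke^{-2\kappa\cdot k}\phi_k(z)^2=C_1^2\,p(z)^2,\tag{9}
$$

with positive constants $C_0,C_1$.

Let $E_\lambda$ be the span of the $\phi_k$ with $\kappa\cdot k\le\lambda$. Counting lattice points gives

$$
\dim E_\lambda\sim\frac{\lambda^d}{d!\,\kappa_1\cdots\kappa_d}.
$$

By eq. (9) and (∗), for $\lambda\ge1$,

$$
\delta(E_\lambda/p)\le C\lambda^be^{-\lambda},\qquad \|T\varphi\|\ge c\lambda^{-b}e^{-\lambda}\|\varphi\|_\infty\quad(\varphi\in E_\lambda).\tag{10}
$$

For the lower bound, take $\lambda=\log\frac1\varepsilon-b'\log\log\frac1\varepsilon$ with $b'$ large. Lemma 10 and eq. (10) give $N(\varepsilon)\ge\dim E_\lambda-1$.

For the upper bound, define $\bar\psi_k=e^{-\kappa\cdot k}\phi_k/(C_1p)$. These are the targets in D2, and $\sum_k\bar\psi_k^2\le1$ by eq. (9). Put $C_2=\prod_i\gamma_i^{-1/8}$, and apply C1 with

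$$
\chi_k=\phi_k/C_2,\qquad \psi_k=C_2\phi_k/p=C_1C_2\,e^{\kappa\cdot k}\bar\psi_k\qquad(\kappa\cdot k\le\lambda).
$$

Then $\Lambda\le C\lambda^b$ and $\|T\chi_k\|\le C\lambda^be^{-\kappa\cdot k}$.

If each regression of $\bar\psi_k$ has root mean square error at most $\bar\sigma$, then $\sigma_k\le Ce^{\kappa\cdot k}\bar\sigma$. So C1 applies when $C\lambda^{d+1}e^\lambda\bar\sigma\le1$, and it bounds the error by $C\lambda^b(e^{-\lambda}+\bar\sigma)$. Take $\lambda=\log\frac1\varepsilon+b'\log\log\frac1\varepsilon$ with $b'$ large, and then $\bar\sigma=\varepsilon/\log^{b''}(1/\varepsilon)$ with $b''$ large. ∎

*Proof of D3.* For the upper bound, note that $\mathbb E(Z_t|X_{1:t})=A^{-1}\int z\,\pi_t(z)\,dz$. Substitute the estimated prediction and restrict the integral to $|z|\le C\sqrt{\log(1/\varepsilon)}$. A filter with error $\varepsilon$ then gives a point estimate with error at most $C\varepsilon\sqrt{\log(1/\varepsilon)}$. This does not affect eq. (5).

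For the lower bound, fix $\tau>0$ and let $\varphi$ be as in Lemma 10(a). Use an observation model with three equally likely, labeled kinds of report:

- the exact state;
- the sign of Lemma 10;
- the state plus $\mathcal N(0,\tau^2I)$ noise.

With probability $1/27$, the reports at times $t-2,t-1,t$ are an exact value $y$, a sign, and a noisy value $x$, in that order. Let $r(y,x)=\mathbb E(\varphi(Z_{t-1})\mid y,x)$. Given $(y,x)$, the signs have probabilities $(1\pm r)/2\ge1/4$.

By Tweedie's formula, the posterior mean of $Z_t$ is $x+\tau^2\nabla_x\log p(x\mid y,\pm)$. The means for the two signs therefore differ by $2\tau^2\nabla_xr/(1-r^2)$. An estimate that cannot see the sign has error at least $\tau^2\,\mathbb E|\nabla_xr|/54$.

Now $r$ is a function of $W_\tau$, the standardized mean of $Z_{t-1}$ given $(y,x)$. The coefficient of $x$ in $W_\tau$ is invertible because $A$ is. Also $\mathbb Er=0$.

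For a standard Gaussian vector $G$, the $L_1$ Poincaré inequality [Pis86] states that

$$
\mathbb E|h(G)-\mathbb Eh(G)|\le\sqrt{\pi/2}\;\mathbb E|\nabla h(G)| .
$$

So the error is at least $c_\tau\mathbb E|r|=c_\tau\|T_\tau\varphi\|$, where $T_\tau$ is the joint density of $(Z_{t-1},W_\tau)$.

The kernel $T_\tau$ has the same form as $T$, with conditional covariance

$$
\big(\Gamma^{-1}+A^\top(\Gamma+\tau^2I)^{-1}A\big)^{-1}.
$$

Lemma 10(b) and eq. (10), applied to $T_\tau$, give the lower bound in eq. (5) with the corresponding constants $\kappa_i(\tau)$. Let $\varepsilon\to0$, and then $\tau\to0$. ∎

*Proof of D4.* The space $p\Phi_K$ is spanned by the unscaled products $h_k=\prod_ih_{k_i}(z_i)$ of total degree at most $K$. In one coordinate,

$$
\int T(z,w)T(z',w)\,dw\propto\exp\Big(-\frac{(z+z')^2}4-\frac{(z-z')^2}{4\gamma}\Big).
$$

Integrating this against eq. (8) gives

$$
\sum_{j\ge0}s^j\|Th_j\|_2^2\propto\Big(1-s\,\frac{1-\gamma}{1+\gamma}\Big)^{-1/2}.
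$$

Hence, in $d$ dimensions,

$$
\|Th_k\|_2^2=C\prod_{i=1}^d\binom{2k_i}{k_i}4^{-k_i}\Big(\frac{1-\gamma_i}{1+\gamma_i}\Big)^{k_i}.
$$

Each $Th_k$ is a polynomial of degree at most $k_1+\dots+k_d$ times a fixed Gaussian, so (∗) applies to it. Expanding $T(z,w)=\sum_kh_k(z)\,Th_k(w)$, we get

$$
\delta(\Phi_K)\le\sum_{k_1+\dots+k_d>K}\|h_k\|\,\|Th_k\|\le CK^b\varrho^K .
$$

The upper bound now follows from C1.

For the lower bound, let $k$ equal $K+1$ in a coordinate that attains $\varrho$, and zero elsewhere. The function $\varphi=h_k/2$ is orthogonal to $p\Phi_K$, and $\|T\varphi\|\ge cK^{-b}\varrho^K$. Apply Lemma 10(a). ∎

## 6 Example

For a scalar state with autocorrelation $a\ne0$, we have $\gamma=(1-a^2)/(1+a^2)$ and $\varrho=|a|$. Asymptotically, each additional moment multiplies the worst-case error by $|a|$. Each additional optimal target multiplies it by $e^{-\kappa}$.

| $a$ | Factor per moment | Factor per optimal target | Moments needed per optimal target |
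|---|---|---|---|
| 0.5 | 0.500 | 0.356 | 1.5 |
| 0.9 | 0.900 | 0.715 | 3.2 |
| 0.99 | 0.990 | 0.904 | 10.0 |

As $a\to1$, the last column grows like $(1-a)^{-1/2}$. The choice of targets thus matters most when the time bins are short, as they are in real-time neural decoding.

The DKF corresponds to $K=2$. By D4, no filter that uses only the conditional mean and covariance can be exact for all observation models.

## 7 Run Time

With $\tilde P$ of rank $r$, a step of eq. (3) needs $N$ regression evaluations and $O(Nr^2)$ arithmetic operations. For the targets of C3 or D2, this count is polynomial in $\log(1/\varepsilon)$. It does not depend on $t$ or on the dimension of the observations. No optimization, sampling or integration is performed online.

## 8 Discussion

The architecture of the DKF does not depend on Gaussian posteriors or on linear dynamics. Under A1, regression on single observations followed by a matrix recursion approximates the Bayes filter for every observation model. The dynamics alone determine what should be regressed. The observation model affects the bound only through the accuracy of those regressions.

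The results have several limits:

- The dynamics are assumed known.
- We have not tracked how the constants depend on $d$ or on the mixing time. Eq. (5) shows that the power $d$ of the logarithm is unavoidable in the worst case, so the method is meant for low-dimensional states.
- For nonlinear $F$, Theorem 1 characterizes $N(\varepsilon)$ through $m$, but we have computed its asymptotics only in the linear case.
- We assume exact arithmetic and have not tested the filter on data.
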